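\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Enc}{\hat{\mathcal{T}}_\theta}
\newcommand{\Dec}{\hat{\mathcal{T}}^*_\eta}
\newcommand{\Res}{\mathcal{R}_\theta}
\newcommand{\Rbar}{\bar{\mathcal{R}}}
\newcommand{\Lip}{\mathcal{L}_\eta}
\newcommand{\Err}{\mathcal{E}_{\hat{\mathcal{T}}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Short Proof of the Verifiable Error Bound\\
for Neural KKL Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the state-estimation error bound of
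Berin-Costain, Wang, Morris and Liu for learned
Kazantzis--Kravaris/Luenberger (KKL) observers on a compact
forward-invariant set. We subtract the free response from the
observer-coordinate error and consider the last time at which the
remainder lay in a fixed ellipsoid. This yields the original constants,
with and without bounded measurement noise, and requires no Young's
inequality, comparison lemma or parameter optimization. We make explicit
one hypothesis that the original proof uses tacitly: the Lipschitz bound
of the learned left-inverse must apply at the observer state. An example
shows that a Lipschitz bound on the image of the learned transformation
alone is not enough.
\end{abstract}

\section{Introduction}

An observer reconstructs the state of a dynamical system from its output.
The Kazantzis--Kravaris/Luenberger (KKL) design
\cite{luenberger,shoshitaishvili,kazantzis} feeds the output to a stable
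linear filter. The filter tracks a transformation of the state, defined
by a partial differential equation (PDE), and a left-inverse of this
transformation returns the estimate. Both maps exist under weak
observability conditions \cite{andrieu,brivadis}. They are rarely
available in closed form, and so they are often replaced by neural
networks \cite{ramos,niazi2023,niazi2025}.

Berin-Costain et al.\ \cite{source} bounded the asymptotic error of such
an observer by quantities that neural network verification can certify.
Their main result, \cite[Prop.~3]{source}, allows bounded measurement
noise and contains the noise-free ultimate bound of
\cite[Prop.~2]{source}. The proof applies Young's inequality with a free
weight, solves a differential inequality, and optimizes the weight. For
noisy measurements these steps are repeated with two weights, which leads
to a constrained minimization in two variables.

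Related bounds rest on input-to-state stability or contraction; see
\cite[Prop.~3]{niazi2023}, \cite[Prop.~1]{galimberti} and, for a
residual-corrected observer, \cite[Thm.~2]{corrected}. The last of these
applies the comparison lemma to a weighted norm of the error. For a given
Lyapunov matrix, that method does not in general recover the noise gain
of \cite{source} (Section~\ref{sec:bench}).

This paper proves the bound of \cite{source}, with the same constants and
for every admissible pair of Lyapunov matrices, from one application of
the Cauchy--Schwarz inequality. The weights in \cite{source} divide the
available dissipation between two tasks: forgetting the initial error and
absorbing the disturbances. By linearity, the initial error can instead
be subtracted exactly. The remainder starts at zero, so only the
\emph{sign} of the Lyapunov derivative matters, and there is nothing to
optimize.

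The ingredients are classical. Bounding a Lyapunov function by its
maximum over the region where it can increase is standard in the study of
ultimate boundedness \cite[Sec.~4.8]{khalil} and of reachable sets
\cite[Ch.~6]{boyd}. The error equation, the quadratic function and the
final triangle inequality are those of \cite{source}. Our contribution is
the shorter route between them.

One hypothesis needs correction. In \cite{source}, the Lipschitz constant
of the learned left-inverse is defined on the image of the learned
transformation, but it is applied at the observer state, which can lie
outside that image. We state the hypothesis in the form in which it is
used. Section~\ref{sec:region} gives an explicit compact set on which to
check it, and Section~\ref{sec:counter} shows that the bound is false
under the literal definition.

\section{Preliminaries}

This section fixes the setting of \cite{source}. Vector norms are
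Euclidean, and matrix norms are the induced ones.

\subsection{Learned KKL Observers}

Consider the system
\begin{equation}\label{eq:system}
  \dot x=f(x),\qquad y=h(x)+v(t),
\end{equation}
with $f$ and $h$ smooth on a compact set $\X\subset\R^{n_x}$. The noise
$v$ is measurable, and $\|v(t)\|\le\bar v$ for all $t\ge0$. The choice
$\bar v=0$ is the noise-free case. Given a Hurwitz matrix
$A\in\R^{n_z\times n_z}$ and a matrix $B\in\R^{n_z\times n_y}$, the
learned observer is
\begin{equation}\label{eq:observer}
  \dot{\hat z}=A\hat z+By,\qquad \hat x=\Dec(\hat z),
\end{equation}
where $\hat z(0)$ is arbitrary. Solutions are locally absolutely
continuous, and relations involving time derivatives hold almost
everywhere.

The map $\Dec:\R^{n_z}\to\R^{n_x}$ approximates a left-inverse of a
learned transformation $\Enc$, which is continuously differentiable near
$\X$ and takes values in $\R^{n_z}$. The residual of $\Enc$ in the KKL
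PDE is
\begin{equation}\label{eq:residual}
  \Res(x):=\frac{\partial\Enc}{\partial x}(x)f(x)-A\Enc(x)-Bh(x).
\end{equation}

\subsection{Assumptions and Certified Quantities}

\begin{assumption}\label{as:invariant}
Solutions of $\dot x=f(x)$ starting in $\X$ exist and stay in $\X$ for
all $t\ge0$, and $x(0)\in\X$.
\end{assumption}

\begin{assumption}\label{as:lipschitz}
The map $\Dec$ is Lipschitz with constant $\Lip$ on a set
$\Z\supseteq\Enc(\X)$.
\end{assumption}

Besides $\Lip$, the certificate involves
\[
  \Rbar:=\sup_{x\in\X}\|\Res(x)\|,\quad
  \Err:=\sup_{x\in\X}\|\Dec(\Enc(x))-x\|.
\]
We do not need controllability of $(A,B)$, backward distinguishability,
or an exact solution of the PDE.

\section{Proof of the Estimation Error Certificate}

Fix any $Q\succ0$, and let $P\succ0$ satisfy $PA+A^\top P=-Q$. Set
\begin{align}
  d&:=\|Q^{-1/2}P\|\,\Rbar+\|Q^{-1/2}PB\|\,\bar v,\label{eq:d}\\
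  r&:=\sqrt{\frac{4\,\lmax(P)}{\lmin(Q)\lmin(P)}}\;d.\label{eq:r}
\end{align}
The observer-coordinate error is $e_z(t):=\hat z(t)-\Enc(x(t))$. By the
chain rule and \eqref{eq:system}--\eqref{eq:residual},
\begin{equation}\label{eq:error}
  \dot e_z=Ae_z+w,\qquad w:=Bv-\Res(x).
\end{equation}

\subsection{Observer-Coordinate Error Bound}

\begin{proposition}\label{prop:z}
Under Assumption~\ref{as:invariant},
\begin{equation}\label{eq:z}
  \|e_z(t)-e^{At}e_z(0)\|\le r\qquad\text{for all }t\ge0.
\end{equation}
In particular, $\limsup_{t\to\infty}\|e_z(t)\|\le r$.
\end{proposition}

\begin{proof}
Let $\xi(t):=e_z(t)-e^{At}e_z(0)$ and $V:=\xi^\top P\xi$. Then $\xi(0)=0$
and $\dot\xi=A\xi+w$. Since $x(t)\in\X$, we have $\|Q^{-1/2}Pw\|\le d$,
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sign}
\begin{aligned}
  \dot V&=-\|Q^{1/2}\xi\|^2+2(Q^{1/2}\xi)^\top Q^{-1/2}Pw\\
        &\le\|Q^{1/2}\xi\|\,\bigl(2d-\|Q^{1/2}\xi\|\bigr).
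\end{aligned}
\end{equation}
Fix $t\ge0$, and let $s$ be the last time in $[0,t]$ at which
$\|Q^{1/2}\xi(s)\|\le2d$. It exists because $\xi$ is continuous and
$\xi(0)=0$. By \eqref{eq:sign}, $V$ is nonincreasing on $[s,t]$. Hence
\[
\begin{aligned}
  \lmin(P)\|\xi(t)\|^2&\le V(t)\le V(s)\\
  &\le\lmax(P)\|\xi(s)\|^2\le\lmax(P)\frac{4d^2}{\lmin(Q)},
\end{aligned}
\]
which is \eqref{eq:z}. The last assertion follows from $e^{At}\to0$.
\end{proof}

\subsection{Error Bound on State Estimation}

The next statement is the certificate of \cite[Props.~2 and~3]{source}.

\begin{proposition}\label{prop:x}
Under Assumptions~\ref{as:invariant} and~\ref{as:lipschitz},
\begin{equation}\label{eq:pointwise}
  \|\hat x(t)-x(t)\|\le\Lip\|e_z(t)\|+\Err
\end{equation}
whenever $\hat z(t)\in\Z$. If $\hat z(t)\in\Z$ for all large $t$, then
\begin{multline}\label{eq:main}
  \limsup_{t\to\infty}\|\hat x(t)-x(t)\|
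  \le\Lip\sqrt{\frac{4\,\lmax(P)}{\lmin(Q)\lmin(P)}}\\
  \times\Bigl(\|Q^{-1/2}P\|\,\Rbar+\|Q^{-1/2}PB\|\,\bar v\Bigr)+\Err.
\end{multline}
\end{proposition}

\begin{proof}
For $z\in\Z$ and $x\in\X$, adding and subtracting $\Dec(\Enc(x))$ gives
\begin{equation}\label{eq:decode}
  \|\Dec(z)-x\|\le\Lip\|z-\Enc(x)\|+\Err.
\end{equation}
Take $z=\hat z(t)$ and $x=x(t)$ to get \eqref{eq:pointwise}, and apply
Proposition~\ref{prop:z} to get \eqref{eq:main}.
\end{proof}

This completes the proof of the certificate, which depends on nothing
below.

\begin{remark}
The Lipschitz inequality was used only for the pair $\hat z(t)$,
$\Enc(x(t))$, exactly as in the proof of \cite[Prop.~2]{source}. The
condition $\hat z(t)\in\Z$ justifies that step. It holds automatically if
$\Lip$ is a global Lipschitz constant, as in
\cite{niazi2023,galimberti}.
\end{remark}

\begin{remark}
The transient estimate \cite[Eq.~(8)]{source} also follows. Put
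$\alpha:=\lmin(Q)/\lmax(P)$ and $u(t):=e^{At}e_z(0)$. The function
$e^{\alpha t}u^\top Pu$ has derivative
$e^{\alpha t}u^\top(\alpha P-Q)u\le0$, so \eqref{eq:z} yields
\[
  \|e_z(t)\|\le
  \sqrt{\frac{e_z(0)^\top Pe_z(0)}{\lmin(P)}}\;e^{-\alpha t/2}+r.
\]
The estimate in \cite{source}, stated for $\bar v=0$ and
$\varepsilon\in(0,1)$, has the same prefactor, the slower rate
$(1-\varepsilon)\alpha/2$, and the offset
$r/(2\sqrt{\varepsilon(1-\varepsilon)})\ge r$. The inequality above
therefore implies it for every $\varepsilon$.
\end{remark}

\subsection{Verification Region for the Left-Inverse}\label{sec:region}

The condition on $\hat z(t)$ can be replaced by one that is checked
offline. Define the compact tube
\[
  \Z_r:=\{\Enc(x)+e:\ x\in\X,\ \|e\|\le r\}.
\]
Its radius does not depend on $\Dec$. A sensitivity bound on a tube is
also assumed in \cite[Thm.~2]{corrected}.

\begin{corollary}\label{cor:tube}
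Let Assumptions~\ref{as:invariant} and~\ref{as:lipschitz} hold with
$\Z\supseteq\Z_r$, and let $\Dec$ be continuous on $\R^{n_z}$. Then
\eqref{eq:main} holds for every $\hat z(0)\in\R^{n_z}$.
\end{corollary}

\begin{proof}
By \eqref{eq:z}, the point $\zeta(t):=\hat z(t)-e^{At}e_z(0)$ is within
$r$ of $\Enc(x(t))$. Thus $\zeta(t)\in\Z_r$, and \eqref{eq:decode} gives
$\|\Dec(\zeta(t))-x(t)\|\le\Lip r+\Err$. Since $\hat z(t)-\zeta(t)\to0$
and $\Dec$ is uniformly continuous on bounded sets,
$\hat x(t)-\Dec(\zeta(t))\to0$.
\end{proof}

\begin{remark}
A constant computed on $\Enc(\X)$ alone can be kept if $\Dec$ is
redefined outside that set. By Kirszbraun's theorem
\cite[Thm.~2.10.43]{federer}, a Lipschitz map from a subset of $\R^{n_z}$
to $\R^{n_x}$ extends to $\R^{n_z}$ with the same constant. Extending the
restriction of $\Dec$ to $\Enc(\X)$ leaves $\Err$ unchanged, and
Proposition~\ref{prop:x} applies to the extension with $\Z=\R^{n_z}$.
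Such extensions already appear in KKL theory \cite{andrieu,marconi}.
\end{remark}

\section{Examples}

\subsection{Benchmark Constants}\label{sec:bench}

The Van der Pol observer of \cite{source} has
$A=-\operatorname{diag}(2,4,6,8,10)$ and $B=\mathbf 1_5$. With $P=I$ and
$Q=-2A$, formula \eqref{eq:r} becomes
\[
  r=\tfrac12\Rbar+\tfrac12\sqrt{137/60}\;\bar v
   \approx0.5\,\Rbar+0.756\,\bar v.
\]
The values reported there are $\Rbar=7.7\times10^{-3}$, $\Lip=23$ and
$\Err=0.023$. They give $\Lip r+\Err\approx0.112$ for $\bar v=0$ and
$\Lip r+\Err\approx0.685$ for $\bar v=0.033$, in agreement with
\cite{source}. Corollary~\ref{cor:tube} applies provided that $\Lip=23$
is valid on the tubes of radius $0.00385$ and $0.0288$, respectively. We
have not rerun the network verification.

For comparison, the contraction estimate for $\|e_z\|$ with the same $P$
has noise gain $\|B\|/2\approx1.118$ in place of $0.756$. So does
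variation of constants with $\|e^{At}B\|\le e^{-2t}\|B\|$. Both give
$0.960$ instead of $0.685$. Inequality \eqref{eq:sign} avoids this loss
by measuring $\xi$ in the norm defined by $Q$.

\subsection{A Lipschitz Bound on the Image Is Not Enough}
\label{sec:counter}

Let $\X=[-1,1]$, $f=0$, $h(x)=x$ and $\bar v=0$, and take
$A=-\operatorname{diag}(1,2,3)$ and $B=(1,2,3)^\top$. The standing
assumptions of \cite{source} hold: $\X$ is invariant, the output
determines the state, $(A,B)$ is controllable, and
$x\mapsto(x,x,x)^\top$ is an injective solution of the KKL PDE. For
$0<\delta<1$ and $K\ge3$, define
\begin{align*}
  \Enc(x)&=(x,\;x,\;(1-\delta)x)^\top,\\
  \Dec(z)&=z_1+K\bigl(z_3-(1-\delta)z_1\bigr).
\end{align*}
Then $\Err=0$ and $\Res(x)=(0,0,-3\delta x)^\top$. With $P=I$ and
$Q=-2A$, we get $r=\Rbar=3\delta$. The Lipschitz constant of $\Dec$ on
$\Enc(\X)$ is $(2+(1-\delta)^2)^{-1/2}<1$. With this constant, the
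right-hand side of \eqref{eq:main} is less than $3\delta$.

For $x(0)=1$, however, every solution of \eqref{eq:observer} satisfies
$\hat z(t)\to(1,1,1)^\top$, so
\[
  \lim_{t\to\infty}|\hat x(t)-x(t)|=K\delta\ge3\delta.
\]
Since $K$ can be arbitrarily large, a hypothesis on $\Dec$ outside
$\Enc(\X)$ cannot be avoided in general.

\section{Conclusion}

The error certificate of \cite{source} follows from the sign of one
Lyapunov derivative once the free response has been subtracted. A single
argument covers the PDE residual and bounded measurement noise, and it
produces the original constants without auxiliary parameters. For a
continuous learned left-inverse, it also identifies a compact tube on
which it suffices to certify the Lipschitz constant.

\begin{thebibliography}{99}

\bibitem{luenberger}
D.~G. Luenberger, ``Observing the state of a linear system,''
\emph{IEEE Trans. Military Electronics}, vol.~8, no.~2, pp.~74--80, 1964.

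\bibitem{shoshitaishvili}
A.~Shoshitaishvili, ``Singularities for projections of integral manifolds
with applications to control and observation problems,'' in \emph{Theory
of Singularities and its Applications}. AMS, 1990, pp.~295--333.

\bibitem{kazantzis}
N.~Kazantzis and C.~Kravaris, ``Nonlinear observer design using
Lyapunov's auxiliary theorem,'' \emph{Systems \& Control Letters},
vol.~34, pp.~241--247, 1998.

\bibitem{andrieu}
V.~Andrieu and L.~Praly, ``On the existence of a
Kazantzis--Kravaris/Luenberger observer,'' \emph{SIAM J. Control Optim.},
vol.~45, no.~2, pp.~432--456, 2006.

\bibitem{brivadis}
L.~Brivadis, V.~Andrieu, P.~Bernard, and U.~Serres, ``Further remarks on
KKL observers,'' \emph{Systems \& Control Letters}, vol.~172, 105429,
2023.

\bibitem{ramos}
L.~da~C. Ramos, F.~Di~Meglio, V.~Morgenthaler, L.~F.~F. da~Silva, and
P.~Bernard, ``Numerical design of Luenberger observers for nonlinear
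systems,'' in \emph{Proc. of CDC}, 2020, pp.~5435--5442.

\bibitem{niazi2023}
M.~U.~B. Niazi, J.~Cao, X.~Sun, A.~Das, and K.~H. Johansson,
``Learning-based design of Luenberger observers for autonomous nonlinear
systems,'' in \emph{Proc. of ACC}, 2023, pp.~3048--3055;
arXiv:2210.01476.

\bibitem{niazi2025}
M.~U.~B. Niazi, J.~Cao, M.~Barreau, and K.~H. Johansson, ``KKL observer
synthesis for nonlinear systems via physics-informed learning,''
arXiv:2501.11655, 2025.

\bibitem{source}
H.~Berin-Costain, H.~Wang, K.~Morris, and J.~Liu, ``Verifiable error
bounds for physics-informed neural KKL observers,'' arXiv:2603.20434,
2026. All numbering and comments here refer to the arXiv text. The
journal version, \emph{IEEE Control Systems Letters}, vol.~10,
pp.~1903--1908, 2026, was not consulted.

\bibitem{galimberti}
C.~L. Galimberti, J.~Peralez, D.~Astolfi, V.~Andrieu, and M.~Nadri,
``Learning a contracting KKL-observer with local optimal guarantees,''
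arXiv:2605.13453, 2026.

\bibitem{corrected}
H.~Berin-Costain, J.~Liu, and K.~Morris, ``Residual-corrected
physics-informed neural network KKL observers with input-to-state
stability guarantees,'' arXiv:2611.13411, 2026.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix
Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{federer}
H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{marconi}
L.~Marconi, L.~Praly, and A.~Isidori, ``Output stabilization via
nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol.~45,
no.~6, pp.~2277--2298, 2007.

\end{thebibliography}

\end{document}
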